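\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\DIA}{\Diamond}
\newcommand{\IMP}{\supset}
\newcommand{\K}{\mathsf{K}}
\newcommand{\nK}{\mathsf{nK}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\ax}[1]{\mathsf{4}^{#1}}
\newcommand{\sys}[1]{\mathsf{nK}+\Diamond_{\mathsf{4}#1}}
\newcommand{\form}{\mathrm{form}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\on}{\mathit{on}}
\newcommand{\off}{\mathit{off}}
\newcommand{\tick}{\mathit{tick}}

\title{Admissibility Spectra for Quasi-transitive Modal Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
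Marin and Padhiar have given modular cut-free nested sequent systems for the extensions of $\K$ by quasi-transitivity axioms $\ax n:\DIA^nA\IMP\DIA A$. We ask how the admissibility of a fixed rule depends on the chosen axioms. Here a rule is any finite schema, not necessarily applicable inside a context. We show that (i) a set of integers $n>1$ is the set of those $n$ for which some one rule is admissible in $\K+\ax n$ if and only if its complement is accepted in nondeterministic time $2^{O(n)}$, and (ii) it is $\Pi^0_1$-complete whether a rule is admissible for every set of these axioms, even among rules that are admissible in $\K$.
\end{abstract}

\section{Introduction}

Much of structural proof theory consists in showing that a rule is admissible in a system. Formalisms such as nested sequents~\cite{brunnler} provide whole families of systems, for instance for the modal logics of path axioms~\cite{gpt}, and one would like to settle such a question once for the entire family.

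Marin and Padhiar~\cite{mp} have treated the quasi-transitivity axioms $\ax n:\DIA^nA\IMP\DIA A$, where $n>1$. They assign one rule $\DIA_{\mathsf 4n}$ to each axiom, and prove that $\sys\X$ is sound and cut-free complete for $\K+\ax\X$, whichever set $\X$ of exponents is chosen. Weakening, contraction and cut are admissible in all of these systems, and so is the rule that infers $A$ from $[A]$. Other rules are admissible in some of them only.

This suggests two questions. Call the set of those $n$ for which a rule is admissible in $\sys n$ its \emph{spectrum}. Which sets are spectra? And can one recognise the rules that may be added to the systems whatever axioms are present? For rules that apply inside arbitrary contexts, as those of~\cite{mp} do, both answers are simple (Proposition~\ref{prop:deep}). For general rules we prove the following.
\begin{itemize}
\item[(i)] The spectra are exactly the sets of integers $n>1$ whose complement is accepted in nondeterministic time $2^{O(n)}$ (Theorem~\ref{thm:spectrum}). Thus some rule is admissible precisely when $n$ is prime. For another fixed rule, admissibility is $\mathsf{co2NEXP}$-complete as a problem about $n$ written in binary.
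\item[(ii)] The set of rules admissible in $\sys\X$ for every $\X$ is $\Pi^0_1$-complete (Theorem~\ref{thm:modular}). Hence no effective calculus generates exactly these rules.
\end{itemize}
The first result is a counterpart of the theorem of Jones and Selman~\cite{js}, which identifies the sets of sizes of finite models of first-order sentences with a nondeterministic time class.

The closest earlier work concerns one logic at a time. For $\mathsf{K4}$, which is the case $n=2$, admissibility is decidable by Rybakov~\cite{rybakov} and $\mathsf{coNEXP}$-complete by Je\v r\'abek~\cite{jer07}. It is also decidable in each $\K+\Box^n\bot$~\cite{boxbot}. It is undecidable in $\K$ with the universal modality~\cite{wz} and, as has recently been shown, in $\K$ itself; see~\cite{pawlowski}. Result (ii) has a different source, since every rule used in its reduction is admissible in $\K$. We know of no earlier study of the dependence on~$n$.

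We borrow two techniques. The upper bound in (i) adapts Ghilardi's construction of unifiers by iterated substitutions~\cite{ghilardi}, with a rank argument in the style of~\cite{jer15}. The new point is that the data attached to a point rotate modulo $n-1$ along a path, and that they can be kept of size linear in $n$. The lower bound compares two points by giving them a common predecessor, as in~\cite{jer07}. There, long addresses need many atoms. Here one rule has to serve for all $n$, so we store addresses in the accessibility relation and make the rule measure $n$ exactly.

Section~\ref{sec:prelim} fixes the setting. We prove the upper bound in Section~\ref{sec:cert} and the lower bound in Section~\ref{sec:spectra}, and we turn to the second question in Section~\ref{sec:modular}.

\section{Preliminaries}\label{sec:prelim}

Formulas are built from literals $p,\bar p$ by $\wedge,\vee,\Box,\DIA$. Negation, written $\bar A$ or $\neg A$, is defined by duality, and $\IMP,\top,\bot$ are the usual abbreviations. A \emph{nested sequent} $\Gamma$ is a finite multiset of formulas and bracketed nested sequents. Reading commas as $\vee$ and brackets as $\Box$ gives the formula $\form(\Gamma)$.

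Throughout, $\X\subseteq\{n\in\mathbb N:n>1\}$. The logic $\K+\ax\X$ extends $\K$ by $\ax n$ for $n\in\X$. The system $\sys\X$ extends the nested system $\nK$ for $\K$ by the rules
\[
\DIA_{\mathsf 4n}\;
\frac{\Gamma\{\DIA A,[\Delta_1,[\dots,[\DIA A,\Delta_{n-1}]\dots]]\}}
     {\Gamma\{\DIA A,[\Delta_1,[\dots,[\Delta_{n-1}]\dots]]\}}
\qquad(n\in\X).
\]
We write $n$ for $\{n\}$. The only property of these systems that we use is the following.

\begin{theorem}[{\cite[Section 4]{mp}}]\label{thm:mp}
Let $\Gamma$ be a nested sequent. Then $\sys\X\vdash\Gamma$ iff $\K+\ax\X\vdash\form(\Gamma)$.
\end{theorem}

The final theorem of~\cite{mp} is stated for formulas. The version for sequents follows with the invertibility, cut-elimination and translation results of that paper.

\begin{definition}
A \emph{rule} $\rho$ consists of finitely many nested sequents, its premisses, and one further nested sequent, its conclusion. Its atoms act as metavariables: an \emph{instance} is obtained by substituting formulas for atoms. The rule is \emph{$\X$-admissible} if every instance whose premisses are provable in $\sys\X$ has a conclusion provable in $\sys\X$. Its \emph{spectrum} is $\{n>1:\rho\text{ is $n$-admissible}\}$.
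\end{definition}

By Theorem~\ref{thm:mp}, we may take premisses and conclusion to be formulas, and $\X$-admissibility is admissibility in the logic $\K+\ax\X$.

\begin{definition}
An \emph{$\X$-frame} is a Kripke frame whose relation satisfies $R^n\subseteq R$ for all $n\in\X$. An \emph{$\X$-model} is a model on such a frame. Let $S_\X$ be the additive submonoid of $\mathbb N$ generated by $\{n-1:n\in\X\}$. The \emph{$\X$-closure} of a relation $E$ is $\bigcup_{s\in S_\X}E^{1+s}$. For $\X\neq\varnothing$, the \emph{period} of $\X$ is $\gcd\{n-1:n\in\X\}$.
\end{definition}

By Sahlqvist's theorem~\cite{bdv}, $\K+\ax\X$ proves exactly the formulas valid in all $\X$-frames. The $\X$-closure of any relation defines an $\X$-frame, and an $\X$-frame is its own closure. If $g$ is the period, then $S_\X$ consists of multiples of $g$ and contains all sufficiently large ones.

To \emph{extend} an $\X$-model is to add new points with any valuation, add edges that start at new points, and take the $\X$-closure. Truth at old points is unchanged. Each edge of the closure comes from a path of length $1$ modulo $g$.

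For a substitution $\sigma$ and a model $\M$, let $\sigma\M$ be the model on the same frame in which $p$ holds where $\sigma(p)$ holds in $\M$. Then $A$ holds in $\sigma\M$ where $\sigma(A)$ holds in $\M$. Any finite sequence of such operations is induced by a single substitution.

We first dispose of the rules that apply in every context.

\begin{proposition}\label{prop:deep}
Let $\Delta_1,\dots,\Delta_k,\Delta$ be nested sequents, let $B=\bigwedge_i\form(\Delta_i)$, and let $A=B\IMP\form(\Delta)$. The rule from $\Gamma\{\Delta_1\},\dots,\Gamma\{\Delta_k\}$ to $\Gamma\{\Delta\}$ is $\X$-admissible for all contexts $\Gamma\{\ \}$ iff $\K+\ax\X\vdash A$. This holds for all $\X$ if $\K\vdash A$, and for only finitely many singletons $\X$ otherwise.
\end{proposition}
\begin{proof}
In the context $\bar B,\{\ \}$ the premisses are provable, so admissibility gives $A$. The converse is an induction on the context. If $\K\nvdash A$, then $A$ fails in a finite tree, and this tree is an $n$-frame as soon as $n$ exceeds its height.
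\end{proof}

\section{Certificates for Inadmissibility}\label{sec:cert}

In this section we fix $n>1$ and a rule $\rho$, and we put $g=n-1$. All models are $n$-models, so $R^{j+g}\subseteq R^j$ for $j\geq1$. Let $\Phi$ consist of the subformulas of $\rho$ and their negations.

\subsection{Types and Certificates}

In a pair $(j,B)\in\mathbb Z_g\times\Phi$ we write an integer $j$ for its residue. The \emph{shifts} of $V\subseteq\mathbb Z_g\times\Phi$ are the sets $V+i=\{(j+i,B):(j,B)\in V\}$.

\begin{definition}
The \emph{type} $t$ of a point $x$ consists of the two sets
\[
F(t)=\{B\in\Phi:x\Vdash B\},\qquad
W(t)=\{(j,B):j\geq1,\ B\in\Phi,\ x\Vdash\DIA^jB\}.
\]
A \emph{type} is the type of some point of some model. We put $W^\circ(t)=W(t)\cup(\{0\}\times F(t))$.
\end{definition}

There are at most $2^{n|\Phi|}$ types. Each is defined by a formula, because the exponents $1\le j\le g$ suffice. We have $\DIA B\in F(t)$ iff $(1,B)\in W(t)$, and $\Box B\in F(t)$ iff $(1,\bar B)\notin W(t)$, for modal formulas in $\Phi$. So $t$ is determined by $W(t)$ and the atoms in $F(t)$.

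\begin{lemma}[Labelling]\label{lem:label}
Let $\lambda$ assign a type to each point of a model. Suppose that, for every $x$, the atoms of $\Phi$ true at $x$ are those in $F(\lambda x)$, and
\begin{equation}\label{eq:label}
W(\lambda x)=\{(j,B):j\geq1\text{ and }B\in F(\lambda y)\text{ for some }y\in R^j(x)\}.
\end{equation}
Then $\lambda x$ is the type of $x$, for every $x$.
\end{lemma}
\begin{proof}
We show $x\Vdash B$ iff $B\in F(\lambda x)$ by induction on the length of $B\in\Phi$. The propositional cases are immediate. Further, $\DIA B\in F(\lambda x)$ iff $(1,B)\in W(\lambda x)$. By \eqref{eq:label} and $R^{1+kg}\subseteq R$, this holds iff $B\in F(\lambda y)$ for some $y\in R(x)$. The case of $\Box$ is dual. Now \eqref{eq:label} shows that $W(\lambda x)$ is correct too.
\end{proof}

\begin{definition}
Let $T$ be a set of types. A set $V\subseteq\mathbb Z_g\times\Phi$ is \emph{generated} if it is a union of sets $W^\circ(t)+i$ with $t\in T$ and $i\in\mathbb Z_g$. It is \emph{directly generated} if it is a union of sets $W^\circ(t)+1$ with $t\in T$. Empty unions are allowed.

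A \emph{certificate} consists of a model $\N$, whose set of types we call $T$, and two functions $\alpha,\beta$ from the generated sets to $T$, such that:
\begin{itemize}
\item[(C1)] $\N$ has at most $2^{n|\Phi|}$ points, the premisses of $\rho$ hold at all of them, and the conclusion fails at one of them;
\item[(C2)] $W(\alpha(V))=V$ for every directly generated $V$;
\item[(C3)] $W(\beta(V))=V\cup\{(j,B):j\in\mathbb Z_g,\ B\in F(\beta(V-j))\}$ for every generated $V$.
\end{itemize}
\end{definition}

The function $\alpha$ says how to label a new irreflexive point, and $\beta$ says how to label a new cycle.

\begin{proposition}\label{prop:necessary}
If $\rho$ is not $n$-admissible, then it has a certificate.
\end{proposition}
\begin{proof}
Let $\sigma$ make the premisses provable and the conclusion unprovable. Let $T$ be the set of all types that occur in models of the form $\sigma\M$. Taking a disjoint union, fix one $\M$ such that each $t\in T$ is the type of a point $x_t$ of $\sigma\M$.

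Let $\N$ have the points $T$, let $t$ satisfy the atoms in $F(t)$, and put $tRt'$ iff $W^\circ(t')+1\subseteq W(t)$. A path of length $j\geq1$ from $t$ to $t'$ gives $W^\circ(t')+j\subseteq W(t)$. Hence $\N$ is an $n$-model, and the identity labelling satisfies the inclusion $\supseteq$ of \eqref{eq:label}. It also satisfies $\subseteq$, because the types along a path of $\sigma\M$ from $x_t$ form a path of $\N$. By Lemma~\ref{lem:label}, the point $t$ has type $t$, and (C1) follows.

Extend $\M$ by two points $y_V$ and $z_V$ for each generated $V$. Both get edges to all $x_t$ with $W^\circ(t)+1\subseteq V$, and $z_V$ also gets an edge to $z_{V-1}$. Apply $\sigma$ to the extension, and let $\alpha(V)$ and $\beta(V)$ be the resulting types of $y_V$ and $z_V$. They belong to $T$ by its definition.

Taking the closure does not alter path lengths modulo $g$, so we may compute with the edges just listed. This gives (C2) at once. A path from $z_V$ that stays among the new points reaches $z_{V-j}$ after $j$ steps, and such paths contribute the second set in (C3). The other paths contribute the union of all sets $W^\circ(t)+j+1$, for $j\geq0$, that are contained in $V$. This union is $V$, since $V$ is generated.
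\end{proof}

\subsection{Certificate Theorem}

For the converse we turn a certificate into a substitution.

\begin{lemma}[Repair]\label{lem:repair}
Let $(\N,\alpha,\beta)$ be a certificate with set of types $T$. There is a substitution $\theta$ such that $\theta\N=\N$ and, for every model $\M$, all points of $\theta\M$ have types in $T$.
\end{lemma}
\begin{proof}
Call $V$ \emph{stable} if $W(t)=W^\circ(t)=V$ for some $t\in T$. Whenever all shifts of $V$ are stable, redefine $\beta(V)$ to be such a $t$. Condition (C3) is preserved, since for these $V$
\begin{equation}\label{eq:stable}
B\in F(\beta(V-j))\quad\text{implies}\quad(0,B)\in V-j,\quad\text{that is,}\quad(j,B)\in V.
\end{equation}

Call a point of a model \emph{good} if it and all points reachable from it have types in $T$, and \emph{bad} otherwise. If $C_T$ is a formula defining $T$, then goodness is defined by $G=\bigwedge_{j=0}^g\Box^jC_T$. Put
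\[
V(x)=\{(j,B):j\geq1,\ B\in\Phi,\ x\Vdash\DIA^j(G\wedge B)\}.
\]
This set is generated, because successors of good points are good. The condition $V(x)=V$ is defined by a formula $E_V$. For $\gamma\in\{\alpha,\beta\}$ and atoms $p\in\Phi$, let
\[
\theta_\gamma(p)=(G\wedge p)\vee\Bigl(\neg G\wedge\bigvee\{E_V:p\in F(\gamma(V))\}\Bigr),
\]
and let $\theta_\gamma$ fix the other atoms. Thus $\theta_\gamma$ gives each bad point $x$ the atoms of $\gamma(V(x))$. Good points keep their types and stay good, so each $V(x)$ can only grow.

If a bad point $x$ has only good successors, then $V(x)$ is directly generated and is the $W$-component of the type of $x$, both before and after applying $\theta_\alpha$. By (C2), $x$ then receives the type $\alpha(V(x))$ and becomes good. In other words:
\begin{equation}\label{eq:peel}
\text{a point that is bad in }\theta_\alpha\M\text{ has a bad successor in }\M.
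\end{equation}

A \emph{round} consists of $g$ applications of $\theta_\alpha$ followed by one of $\theta_\beta$. Let $\M_0,\dots,\M_{g+1}$ be the models of a round, and let $V_i$ denote $V$ computed in $\M_i$. Suppose that $|V_0(y)|\geq r$ for all bad $y$ in $\M_0$. We claim that $|V_{g+1}(x)|>r$ for all bad $x$ in $\M_{g+1}$.

Let $x$ be a counterexample. Then $V_i(x)$ is the same set $V$, of size $r$, for all $i$. If $y\in R^j(x)$ is bad in $\M_i$, where $j\geq0$, then $V_i(y)+j\subseteq V$ and $|V_i(y)|\geq r$. Hence
\begin{equation}\label{eq:shift}
V_i(y)=V-j.
\end{equation}
Let $Y$ be the set of points that are bad in $\M_g$ and reachable from $x$, including $x$. In the submodel of $\M_{g+1}$ generated by $x$, label $y\in Y$ by $\beta(V_g(y))$, and label all other points by their types. The hypotheses of Lemma~\ref{lem:label} are clear, except for \eqref{eq:label} at $y\in Y$. By \eqref{eq:shift}, its right-hand side there is
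\begin{equation}\label{eq:rhs}
V_g(y)\cup\{(j,B):j\geq1,\ R^j(y)\cap Y\neq\varnothing,\ B\in F(\beta(V_g(y)-j))\}.
\end{equation}
There are two cases.
\begin{itemize}
\item Case I: every point of $Y$ has a successor in $Y$. Then $R^j(y)\cap Y$ is never empty, and \eqref{eq:rhs} equals $W(\beta(V_g(y)))$ by (C3).
\item Case II: some $y_0\in Y$ has no successor in $Y$. By \eqref{eq:peel}, there is a path $y_0Ry_1R\cdots Ry_g$ with $y_k$ bad in $\M_{g-k}$. The points $y_1,\dots,y_g$ are bad in $\M_0$ and good in $\M_g$. Let $y_0\in R^j(x)$, and for $1\le k\le g$ let $t_k\in T$ be the type of $y_k$ in $\M_g$. Then
\[
V-j-k=V_0(y_k)\subseteq W(t_k)\subseteq W^\circ(t_k)\subseteq V_g(x)-j-k=V-j-k.
\]
So all shifts of $V$ are stable. By \eqref{eq:stable}, the set \eqref{eq:rhs} equals $V_g(y)$, which is $W(\beta(V_g(y)))$.
\end{itemize}
In both cases Lemma~\ref{lem:label} shows that $x$ is good in $\M_{g+1}$. This contradiction proves the claim.

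Since $|V(x)|\le g|\Phi|$, no bad point survives $g|\Phi|+1$ rounds. Let $\theta$ induce that many rounds. All points of $\N$ are good, so $\theta\N=\N$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $n>1$ and let $\rho$ be a rule of length $|\rho|$. Then $\rho$ is not $n$-admissible iff it has a certificate. This can be verified in nondeterministic time $2^{O(n|\rho|)}$, uniformly in $n$ and $\rho$.
\end{theorem}
\begin{proof}
One direction is Proposition~\ref{prop:necessary}. For the other, take $\theta$ from Lemma~\ref{lem:repair}. Every premiss lies in $F(t)$ for all $t\in T$, so its $\theta$-instance is valid, hence provable. The $\theta$-instance of the conclusion fails in $\N$.

There are at most $2^{n|\Phi|}$ sets $V$. To test whether $V$ is generated, or directly generated, compare it with the union of the relevant sets $W^\circ(t)+i$ that it contains. Thus a certificate can be guessed and checked in time polynomial in $2^{n|\Phi|}$ and $|\rho|$.
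\end{proof}

\section{Spectra}\label{sec:spectra}

\subsection{Colouring Problems and their Rules}

For words $u,v$ of the same length $g$, let $u\otimes v=(u_1,v_1)\cdots(u_g,v_g)$.

\begin{definition}
A \emph{colouring problem} $\PP$ consists of a finite alphabet $\Lambda$, a finite set $C$ of colours, both nonempty, and regular languages $\mathcal L_{c,c'}$ over $\Lambda\times\Lambda$, for $c,c'\in C$. We require $u\otimes u\in\mathcal L_{c,c'}$ for all $u$ whenever $c\neq c'$. For $g\geq1$, a \emph{solution of length $g$} is a map $f:\Lambda^g\to C$ with $u\otimes v\notin\mathcal L_{f(u),f(v)}$ for all $u,v\in\Lambda^g$.
\end{definition}

\begin{proposition}\label{prop:machine}
Let $H$ be a set of positive integers accepted in nondeterministic time $2^{O(g)}$ on input $g$. There is a colouring problem that has a solution of length $g$ iff $g\in H$. It can be computed from the machine and its time bound.
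\end{proposition}
\begin{proof}
By padding, there are a constant $k$ and a nondeterministic machine with one one-way infinite tape that, started on $1^{2^g}$, halts in fewer than $N=2^{kg}$ steps and accepts iff $g\in H$.

We use the standard $N\times N$ tableau, in which a halted configuration is repeated. A cell holds a tape symbol and, if it is scanned, the state and the next transition. Its colour records its own contents and those of its horizontal neighbours. Accepting computations then correspond to colourings that satisfy fixed conditions of three kinds: on horizontally adjacent cells, on vertically adjacent cells, and on single cells. The last kind depends only on which coordinates of the cell are $0$ or $N-1$, and on whether its column is less than $2^g$.

Cut each coordinate into $k$ binary blocks of length $g$, and write the $2k$ blocks on parallel tracks. This identifies the cells with the words of length $g$ over $\Lambda=\{0,1\}^{2k}$. A finite automaton reading $u\otimes v$ can test whether a block is all zeros, whether it is all ones, whether two blocks are equal, and whether one is the successor of another. Adjacency and the above properties of single cells are Boolean combinations of these tests, independent of $g$.

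Let $\mathcal L_{c,c'}$ consist of the words $u\otimes v$ such that giving $u$ the colour $c$ and $v$ the colour $c'$ violates a condition, together with all $u\otimes u$ if $c\neq c'$. These languages are regular, and the solutions are the required colourings.
\end{proof}

Fix a colouring problem $\PP$. By taking a disjoint union, choose a deterministic automaton with states $Q$, transition function $\delta$ and accepting states $Q_{\mathrm{acc}}$ that recognises $\mathcal L_{c,c'}$ from a state $\iota(c,c')$.

\begin{definition}
The rule $\rho_\PP$ is given in Figure~\ref{fig:rule}. Its atoms are $\on$, $\off$, $\tick$, $s$, the states $q\in Q$, and $b^e$, $\ell^e_a$, $p^e_c$ for $e\in\{1,2\}$, $a\in\Lambda$ and $c\in C$. The set $D$ consists of $\tick$ and all $\ell^e_a$. We abbreviate
\[
L^e=\bigvee_{a\in\Lambda}\DIA\ell^e_a,\qquad
O_{a_1,a_2}=\bigwedge_{e\in\{1,2\}}\ \bigwedge_{a\neq a_e}\neg\DIA\ell^e_a.
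\]
\end{definition}

\begin{figure}[ht]
\[
\begin{array}{lll}
\text{(P1)}&\bar d\vee\bar d'&d\neq d'\text{ in }D\cup\{\on,\off\}\\[2pt]
&d\IMP\Box\bot&d\in D\\[2pt]
\text{(P2)}&\on\vee\off\IMP\DIA\top\wedge(\Box\on\vee\Box\off)\\[2pt]
\text{(P3)}&(\DIA\on\wedge\DIA\tick)\vee\DIA s\IMP s\\[2pt]
&s\IMP\DIA\off\vee\DIA\tick\\[2pt]
\text{(P4)}&L^e\wedge(\DIA\on\vee\DIA b^e)\IMP b^e&e\in\{1,2\}\\[2pt]
\text{(P5)}&\DIA\on\wedge\DIA b^e\IMP\DIA\off\vee\bigvee_{c\in C}p^e_c&e\in\{1,2\}\\[2pt]
\text{(P6)}&\DIA p^1_c\wedge\DIA p^2_{c'}\wedge O_{a,a'}\IMP\delta(\iota(c,c'),a,a')&c,c'\in C,\ a,a'\in\Lambda\\[2pt]
\text{(P7)}&\DIA(q\wedge\neg\DIA\on)\wedge O_{a,a'}\IMP\delta(q,a,a')&q\in Q,\ a,a'\in\Lambda\\[2pt]
\text{(P8)}&q\IMP\DIA\off&q\in Q_{\mathrm{acc}}\\[3pt]
\hline\\[-9pt]
&\neg\bigl(\DIA((\on\vee\off)\wedge\Box\on)\wedge\bigwedge_{d\in D}\DIA d\bigr)
\end{array}
\]
\caption{The premisses and the conclusion of $\rho_\PP$}
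\label{fig:rule}
\end{figure}

Informally, a refutation of the conclusion supplies dead ends that serve as letters, and a clock that shows $\on$ or $\off$. Premiss (P3) forces the clock to show $\on$ exactly once per period. By (P4) and (P5), a point from which a whole word is visible must choose a colour. The frame condition replays that word along every chain of predecessors of the point, where (P6)--(P8) compare it with a second word.

\begin{lemma}[From solutions to substitutions]\label{lem:forward}
Let $g\geq1$. If $\PP$ has a solution of length $g$, then $\rho_\PP$ is not $(g+1)$-admissible.
\end{lemma}
\begin{proof}
Let $f$ be a solution. We define a substitution in stages, and check that the premisses become valid in $(g+1)$-frames. Once the image of an atom is defined, we denote it by the atom itself.

Choose satisfiable, pairwise incompatible propositional formulas $\xi_i$, for $i\in\mathbb Z_g$, and $\xi_d$, for $d\in D$, in fresh atoms. Put
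\[
Z_i=\bigwedge_{j=0}^g\Box^j(\xi_{i+j}\wedge\DIA\top),\qquad
\on:=Z_0,\qquad\off:=\bigvee_{i\neq0}Z_i,\qquad d:=\xi_d\wedge\Box\bot.
\]
Since $\Box A$ implies $\Box^{g+1}A$, the formula $Z_i$ implies $\DIA\top\wedge\Box Z_{i+1}$. So (P1) and (P2) are valid. Moreover, $\on$ implies $\DIA^{g-k}\off$ for $0<k<g$. Hence
\begin{equation}\label{eq:clock}
\DIA^{k+1}\on\IMP\DIA\off\quad\text{is valid for }0<k<g.
\end{equation}

Put $s:=\bigvee_{k=0}^g\DIA^k(\DIA\on\wedge\DIA\tick)$. The first part of (P3) follows from $\ax{g+1}$. The disjuncts with $k=0$ and $k=g$ imply $\DIA\tick$, and the others imply $\DIA\off$ by \eqref{eq:clock}. This gives the second part.

Let $B^e_1=L^e\wedge\DIA\on$ and $B^e_{k+1}=L^e\wedge\DIA B^e_k$, and put
\[
b^e:=\bigvee_{k=1}^gB^e_k,\qquad
p^e_c:=\DIA\on\wedge\bigvee_{f(u)=c}\ \bigwedge_{i=1}^g\DIA^{g+1-i}\ell^e_{u_i}.
\]
As $B^e_{g+1}$ implies $B^e_1$, premiss (P4) is valid. For (P5), let $x\Vdash\DIA\on\wedge\DIA B^e_k$. If $k<g$, then $x\Vdash\DIA\off$ by \eqref{eq:clock}. If $k=g$, then for each $2\le j\le g+1$ there is a letter $a$ with $x\Vdash\DIA^j\ell^e_a$. By $\ax{g+1}$, the same holds for $j=1$. So $x$ satisfies some $p^e_c$.

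Finally, let $A_{q,1}$ be the disjunction of the antecedents of those premisses (P6) whose consequent is $q$, and put
\[
A_{q,k+1}=\bigvee_{\delta(q',a,a')=q}\bigl(\DIA(A_{q',k}\wedge\neg\DIA\on)\wedge O_{a,a'}\bigr),\qquad
q:=\bigvee_{k=1}^gA_{q,k}.
\]
Then (P6) is valid. The formula $A_{q,k}$ implies $\DIA^{k+1}\on$. In particular $A_{q,g}$ implies $\DIA\on$, so (P7) is valid.

By \eqref{eq:clock}, it remains for (P8) to show that $q\notin Q_{\mathrm{acc}}$ whenever $A_{q,g}$ holds at some point $z_g$. Unfolding $A_{q,g}$ gives a path $z_gR\cdots Rz_1$, colours $c,c'$ and letters $a_i,a'_i$ such that $z_1\Vdash\DIA p^1_c\wedge\DIA p^2_{c'}$, each $z_i\Vdash O_{a_i,a'_i}$, and the word $(a_1,a'_1)\cdots(a_g,a'_g)$ leads from $\iota(c,c')$ to $q$. Let $u$ and $v$ be words witnessing $p^1_c$ and $p^2_{c'}$ at successors of $z_1$. Then $z_i\Vdash\DIA^i\DIA^{g+1-i}\ell^1_{u_i}$. So $z_i\Vdash\DIA\ell^1_{u_i}$, which forces $a_i=u_i$. Likewise $a'_i=v_i$. Since $c=f(u)$, $c'=f(v)$ and $f$ is a solution, $q\notin Q_{\mathrm{acc}}$.

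To refute the conclusion, take a directed cycle $x_0,\dots,x_{g-1}$ with $x_i\Vdash\xi_i$, a dead end satisfying $\xi_d$ for each $d\in D$, and a root that sees $x_{g-1}$ and the dead ends. This is a $(g+1)$-model in which $x_i\Vdash Z_i$, and the conclusion fails at the root.
\end{proof}

We prove the converse for arbitrary nonempty $\X$, as Section~\ref{sec:modular} needs this generality.

\begin{lemma}[From substitutions to solutions]\label{lem:backward}
Let $\X\neq\varnothing$ have period $g$. If $\rho_\PP$ is not $\X$-admissible, then $\PP$ has a solution of length $g$.
\end{lemma}
\begin{proof}
Let $\sigma$ make the premisses provable, and let $\M$ be an $\X$-model that refutes the $\sigma$-instance of the conclusion. We evaluate all formulas after applying $\sigma$. Thus the premisses hold everywhere in $\M$ and in every extension of $\M$. For each $d\in D$ there is a point $m_d\Vdash d$, and it is a dead end by (P1).

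\emph{The clock.} Call a point a \emph{clock point} if it satisfies $\on\vee\off$. By (P1) and (P2), a clock point $y$ has successors, and they all satisfy the same atom $\kappa(y)\in\{\on,\off\}$. If $y'\in R^j(y)$ and $g$ divides $j$, then $\kappa(y')=\kappa(y)$. Indeed, choose $k$ with $k,k+j\in S_\X$. The set $R^{1+k}(y')$ is nonempty, and its points are successors of both $y$ and $y'$.

Since the conclusion fails, there is a clock point $y_0$ with $\kappa(y_0)=\on$. Choose an infinite path $y_0Ry_1R\cdots$. For $0\le j<g$ put $\kappa_j=\kappa(y_j)$ and $x_j=y_{g+1+j}$, and read the indices of $\kappa_j$ and $x_j$ modulo $g$. By the periodicity just proved,
\begin{equation}\label{eq:phase}
\text{every point of }R^k(x_j)\text{ satisfies }\kappa_{j+k}\qquad(k\geq0).
\end{equation}

\emph{The extension.} We add new points $z$, each with a \emph{level} and a set $U(z)\subseteq D$. For $u\in\Lambda^g$ we put $u_0=u_g$.
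\begin{itemize}
\item Add $z_j$ for $0\le j<g$, of level $j$, with $U(z_0)=\{\tick\}$ and $U(z_j)=\varnothing$ otherwise.
\item For $e\in\{1,2\}$ and $u\in\Lambda^g$, add $z^{e,u}_j$ for $0\le j\le g$, of level $j$, with $U=\{\ell^e_{u_j}\}$.
\item For $u,v\in\Lambda^g$, add $w^{u,v}_j$ for $1\le j\le g$, of level $g+j$, with $U=\{\ell^1_{u_j},\ell^2_{v_j}\}$.
\end{itemize}
Within each of these chains, put an edge from the point with index $j+1$ to the point with index $j$. Put edges from $w^{u,v}_1$ to $z^{1,u}_g$ and $z^{2,v}_g$. From every new point $z$, of level $j$, put edges to $x_{-j}$ and to $m_d$ for all $d\in U(z)$. Then take the $\X$-closure.

Every new point has a successor and reaches a dead end. By (P1) and (P2), it therefore satisfies no atom of $D\cup\{\on,\off\}$. We claim that, for a new point $z$ of level $j$, for $d\in D$ and for $\kappa\in\{\on,\off\}$,
\begin{equation}\label{eq:see}
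z\Vdash\DIA d\iff d\in U(z),\qquad z\Vdash\DIA\kappa\iff\kappa=\kappa_{-j}.
\end{equation}
The implications from right to left follow from the listed edges. For the others, consider a path of length $1$ modulo $g$ from $z$ to an old point, before taking the closure. It descends in $j-i$ steps to a new point $z'$ of level $i$, and then leaves the new points. If it goes to $m_d$, it ends there. Then $i\equiv j$ modulo $g$, and $d\in U(z')\subseteq U(z)$ by the choice of the sets $U$. Otherwise it goes to $x_{-i}$ and takes $k$ further steps, where $j-i+k\equiv0$. By \eqref{eq:phase}, its endpoint satisfies $\kappa_{-j}$. Together with (P1), this proves \eqref{eq:see}.

\emph{The solution.} We have $z_0\Vdash\DIA\on\wedge\DIA\tick$, so all $z_j$ satisfy $s$ by (P3). For $0<j<g$, the point $z_j$ does not satisfy $\DIA\tick$, so it satisfies $\DIA\off$. Hence $\kappa_j=\on$ exactly when $g$ divides $j$.

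By (P4) and induction on $j$, every $z^{e,u}_j$ satisfies $b^e$. The point $z^{e,u}_g$ satisfies $\DIA\on\wedge\DIA b^e$ and not $\DIA\off$. By (P5) it satisfies some $p^e_c$. Choose such a $c$ and call it $f^e(u)$.

The point $w^{u,v}_j$ satisfies $O_{u_j,v_j}$, and for $j<g$ it satisfies $\neg\DIA\on$. By (P6), (P7) and induction on $j$, it satisfies the state reached from $\iota(f^1(u),f^2(v))$ on the first $j$ letters of $u\otimes v$. Since $w^{u,v}_g$ does not satisfy $\DIA\off$, premiss (P8) gives
\[
u\otimes v\notin\mathcal L_{f^1(u),f^2(v)}\qquad\text{for all }u,v\in\Lambda^g.
\]
Taking $u=v$ shows that $f^1=f^2$, and this map is a solution.
\end{proof}

\subsection{Spectrum Theorem}

\begin{theorem}[Spectra]\label{thm:spectrum}
Let $P\subseteq\{n\in\mathbb N:n>1\}$. The following are equivalent.
\begin{enumerate}
\item There is a rule that is admissible in $\sys n$ exactly when $n\in P$.
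\item The set $\{n>1:n\notin P\}$ is accepted in nondeterministic time $2^{O(n)}$ on input $n$.
\end{enumerate}
The rule can be computed from the machine and its time bound.
\end{theorem}
\begin{proof}
$1\Rightarrow2$ is Theorem~\ref{thm:upper} for a fixed rule. For $2\Rightarrow1$, apply Proposition~\ref{prop:machine} to $H=\{g\geq1:g+1\notin P\}$, obtaining $\PP$. The period of $\{n\}$ is $n-1$. By Lemmas~\ref{lem:forward} and~\ref{lem:backward}, $\rho_\PP$ is $n$-admissible iff $n-1\notin H$.
\end{proof}

\begin{corollary}
Deciding whether a given rule is $n$-admissible, with $n$ given in binary, is $\mathsf{co2NEXP}$-complete. It remains so for a suitable fixed rule.
\end{corollary}
\begin{proof}
Membership follows from Theorem~\ref{thm:upper}. By padding, some $\mathsf{2NEXP}$-complete set $J$ of nonempty binary words is accepted in nondeterministic time $2^{O(2^{|w|})}$ on input $w$. Let $P$ consist of the numbers with binary expansion $1w$, where $w$ is nonempty and $w\notin J$. A number with expansion $1w$ is at least $2^{|w|}$, so $P$ is a spectrum by Theorem~\ref{thm:spectrum}.
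\end{proof}

\section{Modularity}\label{sec:modular}

Call a rule \emph{modularly admissible} if it is $\X$-admissible for every $\X$, including $\X=\varnothing$. These are the rules that can be added to the systems of~\cite{mp} without regard to the axioms present. We first note that the rules $\rho_\PP$ cause no difficulty in $\nK$ itself.

\begin{proposition}\label{prop:K}
Let $\PP$ be a colouring problem. Then $\rho_\PP$ is admissible in $\nK$.
\end{proposition}
\begin{proof}
Let $\sigma$ make the premisses provable in $\K$, and let $E=\sigma(\on\vee\off)$. By (P2), $\K\vdash E\IMP\DIA E$. So $E$ holds nowhere in a finite tree, and $\K\vdash\neg E$. The $\sigma$-instance of the conclusion follows.
\end{proof}

\begin{theorem}[Modular admissibility]\label{thm:modular}
The set of modularly admissible rules is $\Pi^0_1$-complete. It remains $\Pi^0_1$-hard when the input is promised to be admissible in $\nK$.
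\end{theorem}
\begin{proof}
Submonoids of $\mathbb N$ are finitely generated, so every $\X$ has a finite subset with the same frames. For finite $\X$, provability in $\K+\ax\X$ is decidable uniformly in $\X$. Indeed, the $\X$-frames are exactly the $\X$-closures of arbitrary relations. So, as for regular grammar logics~\cite{demri}, it suffices to read the modalities as those of the program $(\bigcup_{n\in\X}a^{n-1})^*;a$ in propositional dynamic logic, which is decidable~\cite{fl}. A failure of modular admissibility is therefore witnessed by a finite $\X$ and a substitution, and the witness can be checked. This proves membership in $\Pi^0_1$.

For hardness, take a Turing machine and let $H$ be the set of $g\geq1$ such that it halts on the empty input within $g$ steps. Compute $\PP$ from Proposition~\ref{prop:machine}. If the machine halts, then $\rho_\PP$ is not $(g+1)$-admissible for $g\in H$, by Lemma~\ref{lem:forward}. If it does not halt, then $\rho_\PP$ is $\X$-admissible for every $\X\neq\varnothing$, by Lemma~\ref{lem:backward}. In both cases $\rho_\PP$ is admissible in $\nK$, by Proposition~\ref{prop:K}.
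\end{proof}

For single axioms we can also locate the weaker forms of the question.

\begin{corollary}
The set of rules that are $n$-admissible
\begin{enumerate}
\item for all $n>1$ is $\Pi^0_1$-complete;
\item for some $n>1$ is $\Sigma^0_1$-complete;
\item for all but finitely many $n>1$ is $\Sigma^0_2$-complete.
\end{enumerate}
Among the rules that are inadmissible for some $n$, the least such $n$ is not bounded by any computable function of the length of the rule.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:upper}, $n$-admissibility is decidable uniformly in $n$ and the rule, which gives the upper bounds. For hardness, use Theorem~\ref{thm:spectrum} to compute from a machine a rule that is inadmissible at $n$ iff, respectively, the machine halts within $n$ steps, does not halt within $n$ steps, or enumerates a new number at step $n$. This reduces non-halting, halting, and finiteness of a recursively enumerable set to the three problems. A computable bound on the least $n$ would make the first problem decidable.
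\end{proof}

\end{document}
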